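# Worst-Case Growth Rates of Semidefinite-Based Branch-and-Bound for Nonconvex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burer and Vandenbussche solve nonconvex quadratic programs by branching on KKT complementarities and bounding with one of three semidefinite relaxations. Their trees have at most $2^N$ terminal nodes for $N$ inequalities, and at most $3^n$ for a box in $n$ variables. We show that neither base can be lowered, assuming that the relaxations are solved exactly and that no fathoming tolerance is used.

If the multipliers are not lifted, there are instances on which every branching rule needs $2^{N-7}$ terminal nodes, although 64 suffice after lifting. If the multipliers are lifted, maximum-violation branching can need $2^{N-o(N)}$ terminal nodes, even with a moment relaxation of order $o(N)$ at each node. In the box-constrained algorithm, every rule that branches on a violated complementarity whenever one exists can be forced to produce $\Omega(3^n/n)$ terminal nodes.

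**Keywords:** Nonconvex quadratic programming, branch-and-bound, complementarity, semidefinite programming, lower bounds.

## 1 Introduction

We are concerned with the size of the trees that certify global optimality for

$$\max\ \Big\{\, q(x):=\tfrac12 x^TQx+c^Tx \ :\ Ax\le b,\ x\ge 0 \,\Big\}, \tag{QP}$$

where $Q\in\mathbb R^{n\times n}$ is symmetric and $A\in\mathbb R^{m\times n}$. The number of inequalities is $N:=m+n$. All of our instances satisfy the following condition.

**Assumption 1.1.** *The feasible set lies in $[0,1]^n$, and some point satisfies all $N$ inequalities strictly.*

Building on Vandenbussche and Nemhauser (2005), Burer and Vandenbussche (2005) solve (QP) by deciding, one inequality at a time, whether its slack or its multiplier vanishes. They propose three relaxations: (SDP$_1$) lifts only $x$, (SDP$_2$) also lifts the multipliers, and (BoxSDP) treats the multipliers of a box implicitly. They prove that a node is fathomed once all complementarities are decided. This gives at most $2^N$ terminal nodes in general and $3^n$ for the box. Their experimental trees are far smaller, so one may hope that semidefinite bounds always save an exponential factor. We show that they do not.

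Exponential lower bounds for branch-and-bound go back to the parity example of Jeroslow (1974); see Dey, Dubey and Molinaro (2021) for general disjunctions. Grigoriev (2001) and Laurent (2003) showed that parity also defeats semidefinite hierarchies. Grigoriev, Hirsch and Pasechnik (2002) derived exponential size bounds for tree-like semidefinite proofs from it. These arguments use one 0-1 variable, and hence two inequalities, for each binary decision. A direct transfer to (QP) therefore yields at most $2^{N/2}$ terminal nodes, or $2^n$ for the box. We use the same parity obstruction in Sections 4 and 5. Our contribution there is to make almost every *inequality* cost a binary decision.

The strength of relaxed KKT conditions has been studied at the root node. Burer and Chen (2011) showed that several such relaxations for the box are equivalent to the Shor relaxation. Yıldırım (2025) proved that the KKT conditions do not improve the SDP-RLT bound when that bound is attained. Section 3 shows that, inside the tree, the treatment of these conditions can make the largest possible difference. Two of our results restrict the branching rule. Dey, Dubey, Molinaro and Shah (2021) studied the analogous restriction to fractional variables in integer programming. We know of no earlier lower bound that reaches the base 2 in $N$, or the base 3 in $n$, for these semidefinite algorithms.

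Section 2 recalls the algorithms and collects our tools. In Section 3 we give instances on which (SDP$_1$) needs $2^{N-7}$ terminal nodes under every rule, while (SDP$_2$) needs at most 64. Section 4 proves a bound of $2^{N-O(\sqrt{N(d+\log N)})}$ for maximum-violation branching with (SDP$_2$) or its strengthening of order $d$. Section 5 proves the bound $\Omega(3^n/n)$ for (BoxSDP), for all rules that prefer violated complementarities.

### 1.1 Terminology and Notation

We write $e$ for the all-ones vector, $e_j$ for a unit vector, and $J:=ee^T$. Instances are specified by a function $f$ to be *minimized*, where $q=f(0)-f$. The minimum value is $f^*$.

A solution of a semidefinite relaxation is viewed as a linear functional $E$ on quadratic polynomials, with $E[1]=1$ and $E[g^2]\ge0$ for affine $g$. For affine $g$ we set $\bar g:=E[g]$ and $\|g\|:=E[g^2]^{1/2}$. This seminorm satisfies the Cauchy–Schwarz inequality, so $|\bar g|\le\|g\|$.

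For $s\in[0,1]^r$ we will use the elementary inequalities

$$\sum_i s_i(1-s_i)\ \ge\ \tfrac12\sum_i \operatorname{dist}(s_i,\mathbb Z)\ \ge\ \tfrac12\operatorname{dist}(e^Ts,\mathbb Z). \tag{1}$$

## 2 The Algorithms and Their Trees

### 2.1 Relaxations and branching rules

The multipliers $y,z\ge0$ of $Ax\le b$ and $x\ge0$ satisfy

$$z=\nabla f(x)+A^Ty. \tag{2}$$

Each inequality gives a *pair*, consisting of its slack and its multiplier. Branching on a pair sets the slack to zero in one child and the multiplier to zero in the other. No pair is used twice on a path. We state the node relaxations with the additional products used in the implementation of Burer and Vandenbussche. Each relaxation minimizes $E[f]$.

In **(SDP$_1$)**, the unknowns are a functional $E$ in the variables $x$ and vectors $\bar y,\bar z\ge0$. Every primal constraint of the node holds under $E$, as do its products with each $x_j$ and each $1-x_j$. The point $(\bar x,\bar y,\bar z)$ satisfies (2) and the node's equations on the multipliers. Finally,

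$$E[q]=\tfrac12(b^T\bar y+c^T\bar x). \tag{3}$$

Preprocessing supplies bounds $y\le U_ye$ and $z\le U_ze$. Here $U_y$ and $U_z$ are at least the maxima of $e^T\bar y$ and $e^T\bar z$ over (SDP$_1$) at the root.

In **(SDP$_2$)**, the functional acts on $(x,y,z)$. All linear constraints of the node, including (2), hold under $E$. So do their products with each variable and with the slack of each variable's upper bound. For every pair, $E[\text{slack}\cdot\text{multiplier}]=0$, and (3) holds.

We also consider a relaxation **(MOM$_d$)**, in which $E$ acts on polynomials of degree at most $2d$ in $(x,y,z)$. Within this degree, it requires

$$E[g_1\cdots g_a\,p^2]\ge0\qquad\text{and}\qquad E[g\,p]=0$$

for every polynomial $p$. Here $g_1,\dots,g_a\ge 0$ is any list, possibly empty, of linear inequalities of the node, including the upper bounds. The equation $g=0$ is any stationarity, branching or complementarity equation. This relaxation is at least as strong as (SDP$_2$), and as the order-$d$ relaxation of Lasserre (2001) for the node's KKT system.

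The *violation* of a pair is the product of its slack and its multiplier at $(\bar x,\bar y,\bar z)$. Let $V$ be the sum of all violations.

**Proposition 2.1.** *If $(\bar x,\bar y,\bar z)$ satisfies (2), then (3) is equivalent to*

$$E[f]=f(\bar x)-V/2. \tag{4}$$

*In (SDP$_2$), this equation follows from the other constraints.*

*Proof.* We have $2q(x)=c^Tx-x^T\nabla f(x)$. By (2), $\bar x^T\nabla f(\bar x)=V-b^T\bar y$. Thus the right side of (3) equals $q(\bar x)+V/2$. In (SDP$_2$), multiplying (2) by $x^T$ and using complementarity gives $E[x^T\nabla f]=-b^T\bar y$, which is (3). □

A branching rule is *violation-based* if it selects a violated pair whenever one exists. It is *$W$-greedy* if the selected violation is at least $1/W$ times the largest one. The rule of Burer and Vandenbussche maximizes the violation divided by a fixed positive normalizer for each pair, so it is violation-based.

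Throughout, relaxations are solved exactly, and the solver may return any optimal solution. A node is fathomed when its relaxation is infeasible, or when its value is at least the value of $f$ at a known feasible point, such as $\bar x$. We call a node *open* if its relaxation has a solution with $E[f]<f^*$. An open node must be branched on, whatever incumbent is available.

### 2.2 Two tools

We count terminal nodes by a standard adversary argument. Fix a completed tree and a set $\Omega$ of tuples of 0-1 words with prescribed lengths. For each tuple we walk down from the root. At each node, the path so far determines either the next child or a word to consult. In the second case we read the next letter of that word, and the letters 0 and 1 select different children.

**Lemma 2.2.** *Suppose that every node reached while some letter is unread is open. Then the tree has at least $|\Omega|$ terminal nodes.*

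*Proof.* Every walk reads all of its letters. Two walks separate when they first read different letters, so they end in disjoint subtrees. □

To prove that nodes are open, we use the following known result.

**Theorem** (Grigoriev, 2001; see also Laurent, 2003)**.** *Let $\ell\ge1$ and $\Phi:=\xi_1+\dots+\xi_{2\ell+1}-\ell-\frac12$. There is a linear functional $K$ on polynomials in $\xi$ such that $K[1]=1$, $K$ vanishes on multiples of each $\xi_i^2-\xi_i$, and*

$$K[p^2]\ge0\ \ (\deg p\le \ell),\qquad K[\Phi p]=0\ \ (\deg p<2\ell).$$

For $\ell=1$, the moments are $K[\xi_i]=1/2$ and $K[\xi_i\xi_j]=1/8$ for $i\ne j$.

Suppose that we substitute affine functions of $\xi$ for the variables of a node. Call the substitution *admissible* if the following hold after reducing modulo $\Phi$:

- each linear inequality involves at most one $\xi_i$, and holds for $\xi_i\in\{0,1\}$;
- each linear equation holds identically;
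- each complementarity product in the relaxation is a scalar multiple of some $\xi_i(1-\xi_i)$.

**Lemma 2.3.** *If $\ell=2d$, then an admissible substitution followed by $K$ is feasible for (MOM$_d$). If $\ell=1$, it is nonnegative on squares of affine functions and satisfies all linear constraints and their pairwise products.*

*Proof.* The equations follow directly from the properties of $K$. Modulo $\xi_i^2=\xi_i$, each reduced inequality is the square of an affine function. Hence $g_1\cdots g_ap^2$ reduces to the square of a polynomial of degree at most $a+\deg p\le2d$. This proves the first claim.

For $\ell=1$, each reduced inequality is a nonnegative combination of some $\xi_i$ and $1-\xi_i$. Products of two such terms have $K$-values in $\{0,\frac18,\frac38,\frac12\}$. □

## 3 Complete Enumeration with Unlifted Multipliers

In the experiments of Burer and Vandenbussche, (SDP$_1$) uses more nodes than (SDP$_2$) but less time. Its weakness is that (4) is a single equation. A violation in one part of a problem can pay for a relaxation gap in an unrelated part. We exploit this by joining a five-variable nonconvex problem to a strictly convex one.

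Let $C$ be the adjacency matrix of the 5-cycle, and let $H:=21(I+C)-10J$. This is a perturbed multiple of the Horn matrix (see Hall and Newman, 1963). For $r\ge1$, take variables $v\in\mathbb R^5_+$ and $w\in\mathbb R^r_+$, and abbreviate $u:=132r\,v$. The instance is

$$\min\ \{\, f=\varphi(u)+\psi(w)\ :\ e^Tv\le1,\ e^Tw\le1 \,\}, \tag{5}$$

where

$$\varphi(u):=(u-e)^TH(u-e),\qquad \psi(w):=300r\,(w^Tw-2e^Tw+2).$$

Here $m=2$ and $N=r+7$, and $Q$ has exactly two positive eigenvalues.

**Proposition 3.1.** *Instance (5) has $f^*\ge27$.*

*Proof.* The 5-cycle has stability number 2. The theorem of Motzkin and Straus (1965) therefore gives $u^T(I+C)u\ge(e^Tu)^2/2$ for $u\ge0$. Since $He=13e$,

$$\varphi(u)\ge\tfrac12(e^Tu)^2-26\,e^Tu+65\ge-273.$$

With $a=e^Tw\in[0,1]$, we also have $\psi(w)\ge300r(a^2/r-2a+2)\ge300$. □

**Theorem 3.2.** *On instance (5):*

*(a) with (SDP$_1$), every branching rule produces at least $2^{N-7}$ terminal nodes;*

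*(b) with (SDP$_2$), every violation-based rule produces at most 64 terminal nodes.*

*Proof.* (a) Take $\Omega=\{0,1\}^r$. On the six pairs belonging to $v$, the walk sets the multiplier to zero. On the pair of $e^Tw\le1$, it sets the slack to zero. On the pair of $w_i\ge0$, it reads a letter.

While a letter is unread, the pair of some $w_j\ge0$ has not been used. Put

$$B:=I+\tfrac35(J-I-C),\qquad \kappa:=60r-13.$$

The matrix $J-I-C$ is again the adjacency matrix of a 5-cycle, so its least eigenvalue is $-(1+\sqrt5)/2>-5/3$. Hence $B$ is positive semidefinite and entrywise nonnegative. Also, $Be=\frac{11}5e$ and $\operatorname{trace}(HB)=-5$.

Define $E$ by substituting $w=e_j$ and setting

$$E[u]=e,\qquad E[uu^T]=\kappa B.$$

Since $11\kappa/5\ge5$, we have $\kappa B-J\succeq0$. Moreover,

$$E[u_i(132r-e^Tu)]=132r-11\kappa/5>0.$$

It follows that all slacks, and all products of two slacks, are nonnegative under $E$. This covers the products with $1-x_i$, which is a sum of slacks.

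Give multiplier zero to the six constraints on $v$. This satisfies (2) because $\nabla\varphi(e)=0$. Give multiplier $600r$ to $e^Tw\le1$, and give the multiplier vector $600r\,e_j$ to $w\ge0$. This satisfies (2) because $\nabla\psi(e_j)=600r(e_j-e)$. For each $i\ne j$, both $w_i$ and its multiplier vanish. Thus all branching equations hold, whichever letters were read.

Finally,

$$E[\varphi]=-5\kappa-65=-300r,\qquad E[\psi]=300r.$$

So $E[f]=0$, while $f(\bar x)=300r$ and $V=600r$. Equation (4) holds, and the node is open by Proposition 3.1. Lemma 2.2 gives $2^r$ terminal nodes.

(b) In (SDP$_2$), the proof of Proposition 2.1 applies to the block $w$ alone. It gives $E[\psi]=\psi(\bar w)-V_w/2$, where $V_w$ is the total violation in that block. Convexity gives $E[\psi]\ge\psi(\bar w)$, so $V_w=0$. Only the six pairs of $v$ can therefore be violated. A node without violations is fathomed by (4), so the tree has depth at most six. □

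The worst-case tree size for (SDP$_1$) is thus $\Theta(2^N)$, even with an optimal branching rule. Part (a) also covers the implemented variant that replaces (3) by the bounds $U_y$ and $U_z$. Indeed, our solutions are feasible at the root and so obey these bounds.

## 4 Lifted Multipliers and Higher-Order Relaxations

Theorem 3.2 leaves open whether (SDP$_2$) has a better worst case. To show that its growth rate is the same, we present the algorithm with $k$ parity problems in succession. They share their upper bounds, so most inequalities are nonnegativity constraints. While one problem is active, the slacks and multipliers of the nonnegativity constraints of all the others vanish. Decisions about one problem then do nothing to solve the next, and the tree sizes multiply.

### 4.1 The instance

Fix positive integers $k,h,d,W$, and let

$$r:=2h+4d+1,\qquad \beta:=r/2,\qquad N:=(k+1)r+3k+1,\qquad \eta:=\frac1{16NW^2}.$$

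The nonnegative variables are $s_{ti}$ and $w_t$, for $1\le t\le k$ and $1\le i\le r$. Write $S_t:=\sum_is_{ti}$ and $w_{k+1}:=0$. The remaining constraints, with their multipliers in brackets, are

$$\begin{aligned}
\textstyle\sum_t s_{ti}&\le1 &&[\mu_i], &\qquad \beta(w_t-w_{t+1})&\le S_t &&[\nu_t],\\
\textstyle\sum_t S_t&\le\beta &&[\gamma], &\qquad w_t&\le1 &&[\pi_t].
\end{aligned} \tag{6}$$

There are $N$ inequalities in total. The objective is

$$f=\sum_{t,i}s_{ti}(1-s_{ti})+(r+1)\sum_t w_t(1-w_t)+(1-w_1)+\sum_{t\ge2}\eta^{k+1-t}w_t. \tag{7}$$

The encoding length is polynomial in $N$ and $\log W$. At the point $x^0$ with all coordinates equal to $1/(4k)$, every slack is at least $1/(4k)$. Note also that every term of (7) is nonnegative under each of our relaxations.

**Proposition 4.1.** *Instance (6)–(7) has $f^*\ge1/4$.*

*Proof.* If $w_1\le1/2$, then $f\ge1/2$. Otherwise, round $w$ to a nearest 0-1 vector, and let $\Delta$ be the sum of the rounding errors. For some $t$, the entry $w_t$ rounds to 1 and $w_{t+1}$ rounds to 0. Then (6) gives $\beta(1-\Delta)\le S_t\le\beta$. Since $r$ is odd, (1) yields

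$$f\ge\tfrac12\big(\tfrac12-\beta\Delta\big)+\tfrac12(r+1)\Delta\ge\tfrac14.\qquad\square$$

### 4.2 The lower bound

Let $\Omega$ consist of all $k$-tuples of words with $h$ zeros and $h$ ones each. The walk proceeds as follows.

- On the pair $(s_{ti},z_{ti})$, it reads a letter of word $t$. The letter 0 sets $s_{ti}=0$, and the letter 1 sets $z_{ti}=0$. If word $t$ is exhausted, it sets $s_{ti}=0$.
- On the pair containing $\mu_i$, it sets $\mu_i=0$.
- On a pair containing $\nu_t$ or $\gamma$, it sets the slack to zero.
- On the pair of $w_j\le1$, it sets $w_j=1$. On the pair of $w_j\ge0$, it sets the multiplier $\zeta_j$ to zero.

The *stage* of a node on the walk is the first index $t$ whose word is not exhausted. It never decreases.

**Proposition 4.2.** *Consider a node of stage $t$, and suppose that neither bound on any $w_j$ with $j>t$ has been branched on. Then (MOM$_d$) has a solution with $E[f]\le2\eta^{k+1-t}$.*

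*Proof.* Set $w_j=1$ for $j\le t$ and $w_j=0$ for $j>t$. Set $s_{ji}=0$ for $j\ne t$. Each $s_{ti}$ that has been branched on receives the value of its letter. Assign the unread letters of word $t$ to further variables $s_{ti}$, and replace the remaining $4d+1$ variables by $\xi$. Modulo $\Phi$, we then have $S_t=\beta$. So the constraints with multipliers $\nu_j$ and $\gamma$ are all tight.

Choose $\mu=0$, $\gamma=1$, $\nu_t=0$, and $\nu_j=2$ for $j\ne t$. Equation (2) gives

$$z_{ji}=1-2s_{ji}+\mu_i-\nu_j+\gamma=\begin{cases}2(1-s_{ti})& j=t,\\ 0& j\ne t.\end{cases}$$

For $w_j$, with $\nu_0:=0$, equation (2) reads

$$\zeta_j-\pi_j=(r+1)(1-2w_j)+\varepsilon_j+\beta(\nu_j-\nu_{j-1}),$$

where $\varepsilon_1=-1$ and $\varepsilon_j=\eta^{k+1-j}$ for $j\ge2$. The last two terms sum to at most $r+1$ in absolute value. We may therefore choose nonnegative multipliers with $\zeta_j=0$ for $j\le t$ and $\pi_j=0$ for $j>t$. All complementarity and branching equations now hold.

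It remains to check the multiplier bounds. By Lemma 2.3, applied without those bounds, and by Proposition 2.1, our functional yields a feasible solution of (SDP$_1$) at the root. Hence every constant multiplier obeys its bound. Also, $U_z\ge\sum_i\bar z_{ti}=r\ge2$, so the nonconstant multipliers obey theirs for $\xi_i\in\{0,1\}$.

The substitution is thus admissible. Its value is $\sum_{j=2}^t\eta^{k+1-j}\le2\eta^{k+1-t}$. □

**Theorem 4.3.** *Suppose that (6)–(7) is solved with (SDP$_2$) or (MOM$_d$), using bounds $U_y,U_z\le W$ and a $W$-greedy rule. Then the tree has at least $\binom{2h}{h}^k$ terminal nodes.*

*Proof.* We show by induction that the hypothesis of Proposition 4.2 holds along the walk. It holds at the root.

Suppose that it holds at a node of stage $t$, and let $E$ be the optimal solution returned there. Then

$$E[f]\le2\eta^{k+1-t}\le1/8,$$

so the node is open. By (4) and Proposition 4.1, we have $V\ge1/4$. The selected pair therefore has violation at least $1/(4NW)$.

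Now let $j>t$. All terms of (7) are nonnegative under $E$, so $\eta^{k+1-j}\bar w_j\le2\eta^{k+1-t}$. This gives $\bar w_j\le2\eta$. The pair of $w_j\ge0$ thus has violation at most $2\eta W$. For the pair of $w_j\le1$, complementarity and the constraint $E[(U_y-\pi_j)w_j]\ge0$ give

$$(1-\bar w_j)\bar\pi_j\le\bar\pi_j=E[\pi_jw_j]\le W\bar w_j\le2\eta W.$$

Since $2\eta W=1/(8NW)$, neither pair is selected. This completes the induction, and Lemma 2.2 applies. □

The instance depends on $W$, and the normalizers of the original rule depend on the instance. We must check that this is not circular. Burer and Vandenbussche divide the violation of $x_j\ge0$ by $U_z$. They divide the violation of a row of $Ax\le b$ by $U_y$ times an upper bound on that row's slack. All of these bounds are obtained by maximizing over (SDP$_1$) at the root. We allow each to overestimate its maximum by a factor of two.

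**Proposition 4.4.** *There is an absolute constant $c_0$ such that, for (6)–(7), these normalizers and the bounds $U_y,U_z$ lie in $[1,c_0N^2]$, whatever the value of $W$.*

*Proof.* For any root solution of (SDP$_1$), equation (2) gives

$$\bar y^T(b-Ax^0)+\bar z^Tx^0=V+\nabla f(\bar x)^T(x^0-\bar x).$$

Since $E[f]\ge0$, we have $V\le2f(\bar x)=O(N)$. The absolute values of the entries of $\nabla f(\bar x)$ also sum to $O(N)$. Therefore $e^T\bar y+e^T\bar z=O(kN)$. Every slack is at most $r$, and $kr\le N$. This proves the upper bounds.

The solution in Proposition 4.2 shows that $U_y,U_z\ge1$. The origin is a KKT point. So is each point whose only nonzero coordinate is $s_{t1}=1$, with $\mu_1=1$. These points give root solutions, and every row of (6) has slack at least 1 at one of them. □

**Corollary 4.5.** *For all $N_0\ge2$ and $d\ge1$, there is an instance with at most $N_0$ inequalities, and with encoding length polynomial in $N_0$, on which the maximum normalized violation rule produces at least*

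$$2^{\,N_0-O\left(\sqrt{N_0(d+\log N_0)}\right)}$$

*terminal nodes, using either (SDP$_2$) or (MOM$_d$).*

*Proof.* Let $\delta:=d+\log_2N_0$. The claim is trivial if $N_0\le100\delta$. Otherwise, take $k=\lfloor\sqrt{N_0/\delta}\rfloor$, and take the largest odd $r$ for which $N\le N_0$. Then

$$4d+3\le r=O(\sqrt{N_0\delta}),\qquad N_0-N\le2(k+1).$$

With $W=\lceil c_0N^2\rceil$, Proposition 4.4 shows that Theorem 4.3 applies. Finally,

$$k\log_2\binom{2h}h\ \ge\ k(2h-\log_2r)\ =\ N-r-1-k(4d+4+\log_2r).\qquad\square$$

## 5 The Box-Constrained Case

On $[0,1]^n$, each variable has a *lower pair*, for $x_j\ge0$, and an *upper pair*, for $x_j\le1$. Write $\partial_jf$ for the partial derivative. The specialized algorithm creates the following children.

| Pair | First child | Second child |
|---|---|---|
| lower | $x_j=0,\ \partial_jf\ge0$ | $\partial_jf\le0$ |
| upper | $x_j=1,\ \partial_jf\le0$ | $\partial_jf\ge0$ |

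If $\partial_j^2f\le0$, it creates the two first children instead. Each variable ends in one of at most three states, so there are at most $3^n$ terminal nodes.

The relaxation **(BoxSDP)** uses a functional in $x$. It imposes the linear constraints of the node and their products with each $x_j$ and each $1-x_j$. Violations are measured with $\bar z=\max(0,\nabla f(\bar x))$ and $\bar y=\max(0,-\nabla f(\bar x))$.

We will force two parity arguments on the same variables. The first is resolved through their upper pairs, and the second through their lower pairs. To start this process, we need a small device that imposes a linear inequality after one branching step.

### 5.1 A six-variable switch

For $p,p'\in\mathbb R^3$ and a scalar $\theta$, define

$$a_j:=p_j+p_j'-2\theta\ \ (j=1,2,3),\qquad a_4:=e^Tp-3\theta,\qquad a_5:=e^Tp'-3\theta,$$

$$G(p,p',\theta):=\sum_{j=1}^3p_jp_j'+\sum_{j=1}^5a_j^2.$$

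The function $G$ is invariant under permuting the three indices and under exchanging $p$ with $p'$.

**Proposition 5.1.**

*(a) If $p,p'\ge0$, then $\theta^2\le64\,G$.*

*(b) Let $\theta$ be an affine function of variables other than $p,p'$. Suppose that $E$ is nonnegative on the entries of $(p,p')$ and on their pairwise products. Suppose also that $E[\partial G/\partial p_1]\le0$ and $E[p_1'\,\partial G/\partial p_1]\le0$. Then $\bar\theta\ge0$ and $\|\theta\|^2\le64\,E[G]$.*

*Proof.* (a) Let $\rho:=\sqrt G$. For each $j\le3$, we have $\min(p_j,p_j')\le\rho$ and $|a_j|\le\rho$. So $p_j$ is within $2\rho$ of $\{0,2\theta\}$. Hence $e^Tp$ is within $6\rho$ of an even multiple of $\theta$. It is also within $\rho$ of $3\theta$, which gives $|\theta|\le7\rho$.

(b) We have

$$\partial G/\partial p_1=p_1'+2a_1+2a_4=3p_1'+2p_1+2e^Tp-10\theta,$$

so $\bar\theta\ge0$. Let $\rho:=E[G]^{1/2}$, so that $\|a_j\|\le\rho$ for all $j$. The last hypothesis gives $\|p_1'\|^2\le-2E[p_1'(a_1+a_4)]$, and hence $\|p_1'\|\le4\rho$.

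Put $u:=p_2+p_3$. Since $u-\theta=a_4-a_1+p_1'$, we get $\|u-\theta\|\le6\rho$. On the other hand,

$$\|u\|^2\ge\|p_2\|^2+\|p_3\|^2=\sum_{j=2}^3E\big[p_j(2\theta+a_j-p_j')\big]\ge2E[u\theta]-\rho\|u\|-\rho^2.$$

The final step uses Cauchy–Schwarz together with the first inequality. Therefore

$$36\rho^2\ge\|u-\theta\|^2\ge\|\theta\|^2-\rho\|u\|-\rho^2\ge\|\theta\|^2-\rho\|\theta\|-7\rho^2,$$

which implies $\|\theta\|\le8\rho$. □

### 5.2 The instance

Let $h\ge1$ and $r:=3h+3$. The variables are $s\in[0,1]^r$, $p,p'\in[0,1]^3$ and $\tau,w\in[0,1]$, so $n=3h+11$. Define the affine functions

$$\sigma:=1-\tau,\qquad D:=e^Ts-(h+\tfrac32)\tau-hw,\qquad \theta:=\tfrac12\sigma-D,\qquad \lambda:=100D-\tau+2w.$$

The objective is

$$f=\sum_is_i(1-s_i)+\frac{\lambda^2}{200}+1600\,G(p,p',\theta)+2r\big(\tau(1-\tau)+w(1-w)\big)+\frac\tau{100}+\frac w{25}. \tag{8}$$

After multiplication by 200, its coefficients are integers of magnitude $O(n^2)$. Every term of (8) is nonnegative under (BoxSDP). The second derivatives in $s_i$, $p_j$ and $p'_j$ are positive, so the table above governs branching on these variables.

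At any point where $a_1=\dots=a_5=0$, the gradient is given by

$$\begin{gathered}
\frac{\partial f}{\partial s_i}=1-2s_i+\lambda,\qquad \frac{\partial f}{\partial p_j}=1600p_j',\qquad \frac{\partial f}{\partial p_j'}=1600p_j,\\
\frac{\partial f}{\partial \tau}=2r(1-2\tau)+\tfrac1{100}-\big(h+\tfrac{151}{100}\big)\lambda,\qquad
\frac{\partial f}{\partial w}=2r(1-2w)+\tfrac1{25}-\big(h-\tfrac1{50}\big)\lambda.
\end{gathered} \tag{9}$$

If also $|\lambda|\le1$, then each of the last two derivatives is positive when its variable is 0 and negative when it is 1.

**Proposition 5.2.** *Instance (8) has $f^*\ge1/10$.*

*Proof.* Suppose that $f<1/10$ at a point of the box. Then $|\lambda|<4.5$, so $|D|<0.065$. Proposition 5.1(a) gives $25\theta^2<1/10$, so $|\theta|<0.065$. Hence $\sigma=2(\theta+D)<1/2$.

By (1), $\tau$ is within $1/(10r)$ of 1, and $w$ is within $1/(10r)$ of $\{0,1\}$. Thus $e^Ts=D+(h+\frac32)\tau+hw$ is within $0.065+(2h+\frac32)/(10r)<0.14$ of $\mathbb Z+\frac12$. Applying (1) again gives $f>0.18$, a contradiction. □

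The next two propositions describe *all* optimal solutions of the relaxation, first at the root and then after the switch has been activated.

**Proposition 5.3.** *Every optimal root solution violates some pair. All pairs that it violates are lower pairs of entries of $(p,p')$.*

*Proof.* Apply Lemma 2.3 with $\ell=1$ to the substitution $s=0$, $\tau=w=0$, $p=\xi$, $p'=e-\xi$. This gives $E[f]=0$.

Every optimal solution therefore has $\bar\tau=\bar w=\bar\lambda=0$ and $\bar a_j=0$ for all $j$. It follows that $\bar s=0$, $\bar p+\bar p'=e$ and $e^T\bar p=3/2$. By (9), the only possible violations are those of the lower pairs of $p_j$ and $p_j'$, and these equal $1600\,\bar p_j\bar p_j'$. Since $e^T\bar p$ is not an integer, one of them is positive. □

**Proposition 5.4.** *Suppose that a node includes the constraint $\partial f/\partial p_1\le0$, and let $E$ be feasible there with $E[f]\le3/200$. Then $E$ violates some pair. All pairs that it violates are upper pairs of entries of $s$.*

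*Proof.* Using $\lambda+1=51\sigma-100\theta+2w$, we rewrite (8) as

$$f=\frac3{200}+\sum_is_i(1-s_i)+\frac{(\lambda+1)^2}{200}+1600\,G+2r\big(\sigma(1-\sigma)+w(1-w)\big)+\theta+\frac w{50}-\frac{13}{25}\sigma.$$

The same identity for $\lambda+1$, together with Proposition 5.1(b) and $\|w\|^2\le\bar w$, gives

$$\|\sigma\|^2\le\frac3{51^2}\Big(\|\lambda+1\|^2+10^4\|\theta\|^2+4\|w\|^2\Big)\le\frac{\|\lambda+1\|^2}{800}+800\,E[G]+\frac{\bar w}{200}.$$

We also have $\bar\theta\ge0$ and

$$-\tfrac{13}{25}\bar\sigma=\tfrac{12}{25}\bar\sigma-E[\sigma(1-\sigma)]-\|\sigma\|^2.$$

Combining these facts, we obtain

$$E[f]\ \ge\ \frac3{200}+\frac{12}{25}\bar\sigma+\frac3{800}\|\lambda+1\|^2+800\,E[G]+\frac3{200}\bar w.$$

Hence $\bar\tau=1$, $\bar w=0$, $\bar\lambda=-1$ and $E[G]=0$. It follows that $\bar\theta=0$ and that all $\bar a_j$ vanish. Thus $\bar p=\bar p'=0$ and $e^T\bar s=h+3/2$.

By (9), no pair of $p$, $p'$, $\tau$ or $w$ is violated, and the derivative in $s_i$ equals $-2\bar s_i$. So the violated pairs are exactly the upper pairs with $0<\bar s_i<1$. At least one exists, because $e^T\bar s$ is not an integer. □

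### 5.3 The lower bound

**Theorem 5.5.** *On instance (8), the box-constrained algorithm with any violation-based rule produces at least*

$$\binom{3h}{h}\binom{2h}{h}=\frac{(3h)!}{(h!)^3}=\Omega(3^n/n)$$

*terminal nodes.*

*Proof.* Let $\Omega$ consist of all pairs of words in which the first has length $3h$, the second has length $2h$, and each contains $h$ ones.

The root has value 0 and is open. By Proposition 5.3 and symmetry, we may assume that the rule selects the lower pair of $p_1$. The walk moves to the child $\partial f/\partial p_1\le0$.

*First phase.* This phase lasts until the first word is exhausted. We claim that each branching in it is on the upper pair of a new variable $s_i$. The letter 1 selects the child $\{s_i=1,\ \partial f/\partial s_i\le0\}$. The letter 0 selects the child $\{\partial f/\partial s_i\ge0\}$.

Assume that the claim has held so far. Substitute $\tau=1$, $w=0$ and $p=p'=0$. Give each branched $s_i$ the value of its letter. Assign the unread letters of the first word to further entries of $s$, and replace the last three entries by $\xi$.

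Modulo $\Phi$, we have $e^Ts=h+3/2$. Hence $D=\theta=0$, $\lambda=-1$ and all $a_j=0$. By (9),

$$\partial f/\partial s_i=-2s_i,\qquad \partial f/\partial p_1=0.$$

The substitution is therefore admissible, and it gives $E[f]=3/200$. So the node is open. Moreover, Proposition 5.4 applies to every optimal solution, so the rule must select a violated upper pair of some $s_i$. A pair already branched on cannot be violated. This proves the claim.

*Second phase.* Now $h$ entries of $s$ are fixed to 1. The lower pairs of the other $2h+3$ entries have not been used. From here on the rule may be arbitrary, and the walk proceeds as follows.

- On the lower pair of one of these $2h+3$ entries, it reads a letter of the second word. The letter 0 selects $\{s_i=0,\ \partial f/\partial s_i\ge0\}$, and the letter 1 selects $\{\partial f/\partial s_i\le0\}$.
- On an upper pair of $s$, or on any pair of $(p,p')$, it takes the second child.
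- On a pair of $\tau$ or $w$, it takes the child consistent with value 1 and a negative derivative.

Substitute $\tau=w=1$ and $p=p'=0$. Keep the $h$ fixed entries at 1. Assign the second word to $2h$ other entries of $s$, matching the letters already read. Replace the last three entries by $\xi$.

Modulo $\Phi$, we now have $e^Ts=2h+3/2$. Hence $D=\theta=0$, $\lambda=1$ and all $a_j=0$. By (9), the derivatives in $p$ and $p'$ vanish, those in $\tau$ and $w$ are negative, and

$$\partial f/\partial s_i=2(1-s_i).$$

Every constraint $\partial f/\partial s_i\ge0$ therefore holds, including those from the first phase. A constraint $\partial f/\partial s_i\le0$ has been imposed only where we substituted $s_i=1$. The substitution is thus admissible, and

$$E[f]=\frac1{200}+\frac1{100}+\frac1{25}=\frac{11}{200}<f^*.$$

So all nodes of the second phase are open. Lemma 2.2 and Stirling's formula complete the proof. □

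The bound extends to every $n\ge14$. Add at most two variables, each with objective term $+x_j$, and keep them at zero in the walk and in all substitutions. In Propositions 5.3 and 5.4 these variables have mean zero and derivative one, so their pairs are not violated.

## 6 Final Remarks

With the branching rules of Burer and Vandenbussche, all three relaxations have the exponential growth rate of complete enumeration. For (SDP$_1$), the upper bound is attained within a constant factor under every rule. For (BoxSDP), it is attained within a factor $O(n)$, so the tree can be exponentially larger than the vertex set of the box. For (SDP$_2$), it is attained within a subexponential factor, and raising the order to $o(N)$ does not change this.

In each construction, the open nodes that we use have a gap larger than $1/25$. The lower bounds therefore survive an absolute fathoming tolerance of that size. We make no claim for relative tolerances or for typical instances. Instance (5) is separable, all three constructions use degenerate node solutions, and the small coefficients in (7) call for high-accuracy solves.

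Theorems 4.3 and 5.5 use the branching rule in an essential way, because it keeps the algorithm from branching early on the variables that select the next parity problem. We do not know whether an unrestricted rule can always achieve $(2-\epsilon)^N$ terminal nodes with (SDP$_2$), or $(3-\epsilon)^n$ with (BoxSDP), for some fixed $\epsilon>0$. For the box, Theorem 5.5 shows that such a rule would sometimes have to branch on a satisfied complementarity while a violated one is available.
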